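# Meta-Learning Adversarial Linear Bandits: True Optima and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner facing $T$ adversarial bandit linear optimization (BLO) tasks, each with $m$ rounds, in dimension $d$. Khodak et al. (2023) bounded its task-averaged regret by a similarity measure of the *estimated* task optima, plus an overhead decaying as $T^{-1/4}$. They asked whether a measure of the *true* optima is attainable. We show that it is, on every action set and without a gap assumption. Up to an absolute constant, one algorithm attains their leading term evaluated at the true optima, for all self-concordant barriers at once. Its overhead is $\tilde O(d\sqrt{m/T})$, which is optimal up to logarithms. The algorithm also adapts to the entropy of the optima, and on the sphere a variant saves a further factor $\sqrt d$. These guarantees follow from a new structural theorem for tuning bandit meta-learners, applied to a base-learner that is not computationally efficient. Separately, an efficient algorithm improves the rate of the original structural theorem from $T^{-1/4}$ to $T^{-1/2}$ with the same leading term.

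## 1 Introduction

Meta-learning uses experience from earlier tasks to configure a learner for later ones. In its online-within-online form [10, 13], tasks arrive in sequence, each is an online problem, and performance is regret averaged over tasks. Khodak et al. [14] gave the first guarantees for this model under adversarial bandit feedback. Their structural theorem [14, Thm. 2.1] tunes online mirror descent by learning a sequence of upper bounds on its regret. They apply it to multi-armed bandits (MAB) and to BLO.

To state their BLO result, fix a self-concordant barrier $\psi$ on the domain with minimizer $x_\psi$, and let $c_\varepsilon(x)=x_\psi+\frac{x-x_\psi}{1+\varepsilon}$. For task optima $\mathring x_1,\dots,\mathring x_T$ with mean $\bar x$, define
$$V_{\psi,\varepsilon}^2=\frac1T\sum_{t=1}^T\psi(c_\varepsilon(\mathring x_t))-\psi(c_\varepsilon(\bar x)).\tag{1}$$
Their leading term is $4d\hat V_{\psi,\varepsilon}\sqrt{2m}+\varepsilon m$, where $\hat V$ is (1) computed from the minimizers of the algorithm's loss estimators.

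This leaves two problems. First, $\hat V$ depends on the algorithm's own noise, so similar tasks need not make it small. Replacing it by a measure of the true optima is posed as an open question in [14, Sec. 5]. Second, the remaining terms vanish slowly. On the sphere they are $\tilde O(dm/T^{1/4}+dm^{3/2}/T^{3/4})$, which exceeds the single-task rate $d\sqrt m$ until $T$ is about $m^2$. We resolve both problems.

### 1.1 Main contributions

Our structural result (Theorem 2.1) tunes the step-size of a bandit meta-learner from observed losses alone. It bounds regret against the true comparators and never estimates an optimum. For BLO it gives expected task-averaged regret
$$\inf_{\psi,\ \varepsilon>0}\ Cd\sqrt{m\,\mathbb E V_{\psi,\varepsilon}^2}+2\varepsilon m+\tilde O\Big(d\sqrt{m/T}\Big),\tag{2}$$
where $C$ is an absolute constant and the infimum ranges over all self-concordant barriers (Corollary 3.1). The overhead does not depend on the barrier or the shape of the domain. It falls below $d\sqrt m$ after polylogarithmically many tasks, and it is minimax optimal up to logarithms (Theorem 3.3).

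We also improve the leading term in three ways.

- Bound (2) follows from a barrier-free similarity measure that is never larger than (1) and can be much smaller (Theorem 3.1).
- On the sphere, both factors $d$ in (2) become $\sqrt d$ (Corollary 3.2).
- If the optima take finitely many values with entropy $H$, the leading term is $O(\sqrt{dmH})$ (Theorem 3.2). This is also tight up to a logarithm.

Finally, Theorem 2.2 revisits [14, Thm. 2.1] in its original generality and removes the terms responsible for the $T^{-1/4}$ rate.

### 1.2 Related work

Online-within-online meta-learning has since been studied for Bayesian persuasion [24] and linear contextual bandits [19]. To our knowledge, the bounds of [14] remain the best known for BLO. Other work assumes specific structure, such as few optimal arms [3] or stochastic linear tasks in a shared subspace [11].

Tuning the step-size resembles adapting to an unknown number of switches. Optimal adaptation is impossible against fully adaptive adversaries [20]. It has recently been achieved for unconstrained linear bandits [22] and, up to a multiplicative $\log^4$ factor, for oblivious MAB by Zhang [25]. Switching bounds charge in full for every change of optimum, so they give no benefit when the optimum changes on every task.

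Our meta-algorithm takes two ideas from [25]. It isolates a main learner on a random subset of rounds, and it doubles that learner's step-size once challengers have earned enough to pay for the increase. Our challengers must themselves meta-learn from a subsample of tasks, and our logarithmic factors affect only the overhead. We pay for subsampling with a negative regret term, an idea from Corral [1]. The simpler bandit-over-bandit method [7] has overhead of order $m/\sqrt T$.

Our base-learner combines exponential weights over priors [2] with fixed share [12] and standard linear-bandit exploration [5, 9]. Our priors use the tensor-power trick of Barvinok [4] and of Latała and Nayar [16].

## 2 Learning the priors and step-sizes of bandit algorithms

Let $\mathcal K\subset\mathbb R^d$ be the convex hull of a compact action set with at least two points, and let $\mathcal K^\circ$ be its relative interior. Losses satisfy $|\langle\ell_{t,i},x\rangle|\le1$ on $\mathcal K$. We play $x\in\mathcal K$ by drawing an action with mean $x$, so the feedback $Y\in[-1,1]$ has conditional mean $\langle\ell_{t,i},x\rangle$.

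As in [14], the adversary fixes all $m$ losses of a task when it begins, possibly depending on earlier tasks. A sequence is *predictable* if its $t$-th term is determined at that moment. The true optima $\mathring x_t\in\arg\min_{x\in\mathcal K}\sum_i\langle\ell_{t,i},x\rangle$ are an example. For predictable $u=(u_t)$, put
$$\bar R(u)=\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^m\langle\ell_{t,i},x_{t,i}-u_t\rangle .$$
The **task-averaged regret** is $\bar R=\bar R(\mathring x)$.

We write $N=mT\ge2$. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(dN)$. Proofs are in the appendices.

### 2.1 Hierarchical exponential weights as a base-learner

Our meta-algorithm shows each base-learner only part of the data. In a **partial run**, a learner is created at the start of some task and is then shown some of the later rounds, with their task indices. Whether a round is shown is decided before the learner draws its action in that round.

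**Definition 2.1.** Fix constants $g,\kappa_0\ge1$ and $\kappa\ge0$, and bounded predictable sequences $u_t\in\mathcal K$ and $I_t\ge0$. A family of learners $(\mathcal B_\eta)_{\eta>0}$ is **tunable** if every partial run of every $\mathcal B_\eta$ has the following properties.

- **(T1)** Given the history at its creation, its expected regret to $u$ on the shown rounds is at most $\frac\kappa\eta+\mathbb E\sum_{t\in\mathcal T}\big(\frac{I_t}\eta+\eta gm\big)$. Here $\mathcal T$ is the set of tasks with a shown round.
- **(T2)** Given the history at any stopping time inside task $t$, its expected regret to $u_t$ on the remaining shown rounds of that task is at most $\frac{\kappa_0}\eta+\eta gm$.

Informally, $I_t$ is the cost of task $t$ under a good prior, $\kappa$ is the one-time cost of learning that prior, and $\kappa_0$ is the cost of a task learned from scratch.

We build such a family from two ingredients. The first is an **exploration scheme with constant $g$**, stated in the form used in [18]. Given $\eta>0$ and a distribution $w$ on $\mathcal K$, it plays a random point $X$ and computes a bounded estimator $\hat\ell:\mathcal K\to\mathbb R$ from the feedback. For every loss $\ell$ and every $x\in\mathcal K$, it must satisfy
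$$\mathbb E\Big[\langle\ell,X-x\rangle+\hat\ell(x)+\frac1\eta\log\int e^{-\eta\hat\ell}\,dw\Big]\le\eta g.\tag{3}$$

The second is a **hyperprior** $\Pi$ on a countable set of distributions on $\mathcal K$. It defines a Markov chain $(\mathsf P_n,\mathsf X_n)$ indexed by the shown rounds. A *redraw* samples $\mathsf P_n\sim\Pi$ and $\mathsf X_n\sim\mathsf P_n$. The first step is a redraw, and each later step is a redraw with probability $1/N$. Otherwise $\mathsf P_n=\mathsf P_{n-1}$, and $\mathsf X_n$ is sampled from $\mathsf P_n$ if a new task has begun and equals $\mathsf X_{n-1}$ if not.

In shown round $n$, the learner $\mathcal B_\eta$ applies the exploration scheme to $w_n$, the law of $\mathsf X_n$ after the chain is reweighted by $\exp(-\eta\sum_{n'<n}\hat\ell_{n'}(\mathsf X_{n'}))$.

**Lemma 2.1.** Let $P_t,Q_t,P_t',Q_t'$ be predictable distributions such that $Q_t$ and $Q_t'$ have mean $u_t$ and $I_t=\mathrm{KL}(Q_t\|P_t)$ is bounded. Suppose that always
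$$1+\sum_{t:\ t=1\text{ or }P_t\ne P_{t-1}}\log\frac N{\Pi(P_t)}\le\kappa,\qquad 1+\log\frac N{\Pi(P_t')}+\mathrm{KL}(Q_t'\|P_t')\le\kappa_0 .$$
Then $(\mathcal B_\eta)$ is tunable.

### 2.2 A meta-algorithm for tuning the step-size

The best step-size depends on the $I_t$, which are never observed. We therefore run an *incumbent* with a small step-size and test *challengers* with larger ones against it. Set
$$\Lambda=72\sqrt{g\kappa_0N},\quad A=\frac\Lambda{24},\quad L=\lceil\log_2N\rceil,\quad \eta_k=\frac{2^k\Lambda}{gN},\quad a_n=\frac1{n(n+1)}.$$

**Algorithm 1.** Begin in epoch $k=0$. When epoch $k$ begins, create a fresh incumbent $\mathcal B_{\eta_k}$. For each $j\in\{k+1,\dots,L\}$, create a fresh challenger $\mathcal B_{\eta_j}$ with balance $b_j=0$ and life $h_j=1$. On each task:

1. Wake at most one challenger, choosing each unretired $j$ with probability $q_j=a_{j-k}\min\{1,e^{b_j/\Lambda}\}$. If $j$ wakes, mark the task *kept* with probability $a_{j-k}e^{-h_j}/q_j$. Set $Z=G=0$.
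2. In each round, draw a type uniformly from $\{1,2,3\}$. The trial is *on* if a challenger is awake and $|Z|<A$.
   - Type 1: show the round to the incumbent and play its action.
   - Type 2, trial on: show the round to the challenger and play its action.
   - Type 3, trial on: sample from the challenger with probability $\frac12(1+Z/A)$, and otherwise from the incumbent. Update neither.
   - Type 2 or 3, trial off: sample from the incumbent without updating it.

   If the trial was on, let $z=3Y,-3Y,0$ for types $1,2,3$ respectively. Add $(\frac12+\frac Z{6A})z$ to $G$, then add $z$ to $Z$.
3. If $j$ was awake, add $G$ to $b_j$. Unless the task was kept, restore $j$'s learner to its state before the task.
   - If $b_j\ge6\cdot2^k\Lambda$, begin epoch $k+1$.
   - If $b_j\le-h_j\Lambda$, this life ends in *ruin*. Replace the learner by a fresh copy, reset $b_j=0$ and increment $h_j$. Retire $j$ for the epoch if $h_j>L$.

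The probabilities are valid because $\sum_na_n=1$ and $b_j>-h_j\Lambda$ at the start of each task.

The quantity $G$ is an unbiased estimate of the loss saved by the trial. An unhelpful challenger can lose only $\tilde O(\Lambda)$ in total, while a helpful one earns the cost of the next step-size. Within a life, the kept tasks are sampled at a fixed rate, so the challenger learns its prior from representative data.

**Theorem 2.1.** Let $(\mathcal B_\eta)$ be tunable and $\bar I=\frac1T\mathbb E\sum_tI_t$. Algorithm 1 does not use $u$, $I_t$ or $\kappa$, and it satisfies
$$\bar R(u)\le57\sqrt{gm\bar I}+C\Big(\sqrt{\kappa_0}\,\log^4N+\frac\kappa{\sqrt{\kappa_0}}\Big)\sqrt{\frac{gm}T}.$$

The first term is a constant multiple of $\inf_\eta(\bar I/\eta+\eta gm)$, the analogue of the leading term in [14, Thm. 2.1]. The second involves no Hessian bound, Bregman diameter or Lipschitz constant.

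### 2.3 A faster rate for the original upper bounds

In this subsection and Appendix A.4 we use the notation of [14]. There one plays $(x,\eta,\theta)$ against the losses
$$U_t(x,\eta,\theta)=B_\theta(c_\theta(\hat x_t)\|x)/\eta+\eta g(\theta)m+f(\theta)m,$$
where $B_\theta$ is the Bregman divergence of a regularizer $\psi_\theta$ and $\theta$ ranges over a grid of size $k$. On the range of $c_\theta$, the divergence is at most $D_\theta^2$, the Hessian has norm at most $S$, and points have norm at most $K$. Let $D$, $M$ and $F$ be the maxima of $D_\theta$, $D_\theta\sqrt{g(\theta)m}$ and $f(\theta)$. Let $\hat V_\theta^2$ be (1) for $\psi_\theta$, $c_\theta$ and the $\hat x_t$.

**Theorem 2.2.** Suppose that, given the past, $\hat x_t$ is independent of the learner's draw $\theta_t$. There is an algorithm using $k$ divergence evaluations per task whose expected average loss is, for every grid point $\theta$ and every $\eta>0$, at most
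$$\frac{\mathbb E\hat V_\theta^2}\eta+\eta g(\theta)m+f(\theta)m+\frac{8SK^2(1+\log T)}{\eta T}+\frac{C(M+Fm)\log(2kT)}{\sqrt T}.$$

The last term replaces $\tilde O\big(\frac{M/\rho+Fm}{\sqrt T}+\frac M{\rho^2T}+\min\{\frac{\rho^2D^2}\eta,\rho M\}\big)$ in [14, Thm. 2.1], where balancing $\rho\in(0,1)$ gives $T^{-1/4}$. The cost of discretizing $\theta$ is unchanged.

The independence hypothesis holds for any fixed sequence, and the multiplicative-weights step in [14] uses it too. It is not automatic when $\hat x_t$ comes from a bandit run with parameter $\theta_t$. Theorem 2.1 needs no such hypothesis, and all our applications rest on that theorem.

## 3 Bandit linear optimization

To apply Theorem 2.1 we need an exploration scheme and a hyperprior. The first is supplied by the following lemma.

**Lemma 3.1.** Every $\mathcal K$ has an exploration scheme with $g=4d$. The Euclidean unit ball has one with $g=24$.

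### 3.1 Adapting to the true optima under every barrier at once

Let $\mathcal F$ be the set of affine functions that are positive on $\mathcal K^\circ$. For $x,y\in\mathcal K^\circ$, define
$$\delta(x,y)=\sup_{f\in\mathcal F}\Big|\log\frac{f(x)}{f(y)}\Big|,\qquad\Delta(x,y)=\frac{\delta(x,y)^2}{2+\delta(x,y)}.$$
The function $\delta$ is Thompson's part metric [23]. Our similarity measure is
$$W^2(u)=\inf_{y\in\mathcal K^\circ}\frac1T\sum_{t=1}^T\Delta(u_t,y).$$
The next two lemmas place $\Delta$ between a relative entropy and the Bregman divergence $B_\psi$ of any barrier.

**Lemma 3.2.** For every self-concordant barrier $\psi$ on $\mathcal K$, we have $\Delta(u,y)\le B_\psi(u\|y)$.

**Lemma 3.3.** For each $y\in\mathcal K^\circ$ there is a distribution $P_y$ on $\mathcal K$ with the following property. Every $u\in\mathcal K^\circ$ is the mean of a distribution $Q$ with $\mathrm{KL}(Q\|P_y)\le Cd\,\Delta(u,y)$. If $\delta(u,y)\le1$, there is one with $\mathrm{KL}(Q\|P_y)\le5d$.

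Our hyperprior mixes the $P_y$, for $y$ in a net, with finitely supported distributions (Appendix C.2). From now on, Algorithm 1 is run with this hyperprior.

**Theorem 3.1.** Given an exploration scheme with constant $g$, every predictable sequence $u_t\in\mathcal K^\circ$ satisfies
$$\bar R(u)\le C\sqrt{gdm\,\mathbb EW^2(u)}+\tilde O\big(\sqrt{gdm/T}\big).$$

**Corollary 3.1.** On every $\mathcal K$, the task-averaged regret is at most (2).

For bandit shortest paths on a graph with edge set $E$, this gives the measure of [14, Cor. 4.2] evaluated at the true optimal paths. The overhead falls from $\tilde O(|E|^4m^{3/2}/T^{3/4}+|E|^{5/2}m^{5/6}/T^{1/4})$ to $\tilde O(|E|\sqrt{m/T})$.

On the sphere, the dimension dependence of the leading term in [14, Cor. 4.1] also improves.

**Corollary 3.2.** On the Euclidean unit ball, with the optima chosen on the sphere,
$$\bar R\le\inf_{\varepsilon>0}\ C\sqrt{dm\log\Big(1+\frac{1-\mathbb E\|\bar x\|_2^2}{2\varepsilon+\varepsilon^2}\Big)}+2\varepsilon m+\tilde O\big(\sqrt{dm/T}\big).$$

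### 3.2 Adapting to the entropy of the optima

Both $V$ and $W$ measure spread around a single center. The same algorithm also exploits several distant clusters.

**Theorem 3.2.** Let $u_1,\dots,u_T\in\mathcal K$ be a deterministic sequence with $s$ distinct values, whose empirical distribution has Shannon entropy $H$. With $g=4d$,
$$\bar R(u)\le114\sqrt{dmH}+\tilde O\big(sd\sqrt{m/T}\big).$$

If the losses are fixed in advance, $u_t$ can be the true optimum or the center of its cluster.

For example, let the optima be split equally between two opposite vertices of $[-1,1]^d$. The log-barrier has $V_{\psi,\varepsilon}^2\ge d\log\frac43$ for $\varepsilon\le1$, so its leading term is at least of order $d^{3/2}\sqrt m$. The points $c_\varepsilon(\mathring x_t)$ have $W^2\le\log(1+1/\varepsilon)$, so Theorem 3.1 gives $O(d\sqrt{m\log m})$. Theorem 3.2 gives $O(\sqrt{dm})$.

### 3.3 Optimality

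**Theorem 3.3.** Let $\mathcal K$ be a product of $k$ simplices with $n\ge2$ vertices each, so that $d=nk$. The following hold for every algorithm.

1. If $n=2$ and $mT\ge d^2$, there is a fixed loss sequence on which all tasks have the same optimum and $\bar R\ge cd\sqrt{m/T}$.
2. If $p\in(0,\frac12]$ and $m\ge dk/p$, there is a distribution over fixed loss sequences such that $\mathbb E\bar R\ge c\sqrt{dmkp}$, while the entropy of the optima satisfies $\mathbb EH\le kp\log(en/p)$.

In the first part $V_{\psi,\varepsilon}=0$ for all $\psi$ and $\varepsilon$. The overhead in (2) is therefore optimal in $d$, $m$ and $T$ up to logarithms. The second part shows that $\sqrt{dmH}$ is optimal up to a factor of order $\sqrt{\log(en/p)}$. Both are shortest-path instances.

## 4 Conclusion and limitations

Adversarial linear bandits can be meta-learned with respect to their true optima. The additional cost is, up to logarithms, that of solving one bandit problem of length $mT$.

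Several limitations remain. Algorithm 1 maintains only $O(\log N)$ base-learners at a time, but our base-learner uses an exponentially large net, whereas the method of [14] is efficient. Our constants are large, and our bounds hold in expectation. We claim no pointwise inequality between $V$ and $\hat V$. Finally, the Tsallis regularizers used for MAB are covered only by Theorem 2.2. It would be interesting to attain (2) in polynomial time, and to extend it to bandit convex optimization.

## A Structural results

### A.1 The base-learner

*Proof of Lemma 2.1.* Fix a realization of a partial run, and let $t(n)$ be the task containing shown round $n$. Let $\Phi_n$ be the expectation of $\exp(-\eta\sum_{n'\le n}\hat\ell_{n'}(\mathsf X_{n'}))$ over the chain. Then $\Phi_0=1$ and $\int e^{-\eta\hat\ell_n}dw_n=\Phi_n/\Phi_{n-1}$.

Consider the event that the chain redraws exactly when $n=1$ or $P_{t(n)}\ne P_{t(n-1)}$, and that each redraw selects $P_{t(n)}$. These steps belong to distinct maximal constant stretches of $(P_t)$. Since $(1-1/N)^{N-1}\ge1/e$, the event has probability at least $e^{-\kappa}$. Given the event, $\mathsf X_n$ is constant within tasks and independent across tasks, with laws $P_t$.

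Jensen's inequality gives $\log\int e^{f}dP\ge\int f\,dQ-\mathrm{KL}(Q\|P)$ for bounded $f$. Applying it on each task,
$$\sum_n\Big[\int\hat\ell_n\,dQ_{t(n)}+\frac1\eta\log\int e^{-\eta\hat\ell_n}dw_n\Big]\ge-\frac1\eta\Big(\kappa+\sum_{t\in\mathcal T}I_t\Big).\tag{4}$$

Before the learner acts, the loss, $Q_t$, $w_n$ and the decision to show the round are all determined. We may therefore integrate (3) over $x\sim Q_t$ and sum over the shown rounds. Combining the result with (4) gives (T1).

For (T2), let $n_0$ be the first remaining shown round. Independently of its past, the chain redraws $P_t'$ at $n_0$ and makes no further redraw in the task with probability at least $\Pi(P_t')/(eN)$. Thus (4) holds over the remaining rounds, with $Q_t'$ on the left and $-\kappa_0/\eta$ on the right. We conclude as before. ∎

### A.2 A single trial

Let $\mathbb E_t$ condition on the history before task $t$ and on that task's losses. Let $\mathbb E_t^j$ also condition on challenger $j$ waking.

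In round $i$, let $p_i$ and $p_i'$ be the means of the incumbent's and the challenger's action distributions. Let $\tau$ be the last round in which the trial is on, and let $G_t$ be the final value of $G$. Define
$$r_t=\sum_{i\le m}\langle\ell_{t,i},p_i-u_t\rangle,\qquad r_t'=\sum_{i\le\tau}\langle\ell_{t,i},p_i'-u_t\rangle .$$

While the trial is on, the challenger's distribution is used with probability $\frac13+\frac16(1+Z/A)=\frac12+\frac Z{6A}$. Also, $z$ has conditional mean $\langle\ell_{t,i},p_i-p_i'\rangle$. Hence
$$T\bar R(u)=\mathbb E\sum_t(r_t-G_t).\tag{5}$$

**Lemma A.1.** We always have $|G_t|\le\Lambda$. In epoch $k$, every unretired challenger $j$ satisfies
$$\mathbb E_tr_t\le2\,\mathbb E_t^j\big[G_t-G_t^2/\Lambda\big]+\mathbb E_t^jr_t'+4\eta_kgm .$$

*Proof.* Note that $A\ge3\sqrt m$. Let $Z$ denote its final value and put $v=\sum_{i\le\tau}z_i^2$. Then $|Z|\le A+3\le2A$ and $v\le9m\le A^2$. Summing the increments gives
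$$G_t=\frac Z2+\frac{Z^2-v}{12A}.$$
Thus $|G_t|\le2A\le\Lambda$, and $G_t^2\le3(\frac{Z^2}4+\frac{Z^2}{36}+\frac v{144})\le Z^2+\frac v{48}$. Since $\Lambda=24A$, and $\tau<m$ implies $|Z|\ge A$,
$$2\Big(G_t-\frac{G_t^2}\Lambda\Big)\ge Z+\frac{Z^2}{12A}-\frac{2m}A\ge Z+\frac A{12}1_{\tau<m}-\eta_kgm.\tag{6}$$
The last step also uses $2/A\le\Lambda/N=\eta_0g$.

The task's losses are fixed, and the incumbent learns only from type-1 rounds. The law of $r_t$ therefore does not depend on which challenger wakes, so $\mathbb E_tr_t=\mathbb E_t^jr_t$. Now split
$$r_t=\sum_{i\le\tau}\langle\ell_{t,i},p_i-p_i'\rangle+r_t'+\sum_{i>\tau}\langle\ell_{t,i},p_i-u_t\rangle .$$
The first sum has expectation $\mathbb E_t^jZ$. Each round is shown to the incumbent with probability $\frac13$, so by (T2) the last sum has expectation at most $3(\kappa_0/\eta_k+\eta_kgm)\,\mathbb E_t^j1_{\tau<m}$. Finally, $3\kappa_0/\eta_k\le3\kappa_0/\eta_0=A/72$. Combining these bounds with (6) proves the lemma. ∎

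### A.3 Main structural result

Let $\mathcal E_k$ be the set of tasks in epoch $k$. We first bound the incumbent's regret while its step-size is too small.

**Lemma A.2.** If $k<j\le L$ and $\kappa/\eta_j\le\Lambda/9$, then
$$\mathbb E\sum_{t\in\mathcal E_k}r_t\le\frac{15\cdot2^k\Lambda}{a_{j-k}}+\mathbb E\sum_{t\in\mathcal E_k}\Big(\frac{3I_t}{\eta_j}+7\eta_jgm\Big).$$

*Proof.* Write $a=a_{j-k}$. For $h\in[L]$, let $\mathcal L_h$ be the set of tasks of epoch $k$ that begin during life $h$ of challenger $j$. Membership in $\mathcal L_h$ is predictable. Let $\pi_h$ be the probability that this life occurs and ends in ruin, and put $\pi_0=1$.

*The balance.* Define $\Psi(b)=b$ for $b\ge0$ and $\Psi(b)=\Lambda(1-e^{-b/\Lambda})$ for $b<0$. Then $q_j\Psi'(b_j)=a$. The function $\Psi'(b)e^{b/\Lambda}$ is nondecreasing, so for $|G|\le\Lambda$,
$$\Psi(b+G)-\Psi(b)\ge\Psi'(b)\int_0^Ge^{-s/\Lambda}ds\ge\Psi'(b)\Big(G-\frac{G^2}\Lambda\Big).$$
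The conditional expected increase of $\Psi(b_j)$ on a task, before any reset, is therefore at least $a\,\mathbb E_t^j[G_t-G_t^2/\Lambda]$.

Each life starts at $\Psi=0$. A ruined life $h$ ends with $\Psi\le\Lambda(1-e^h)\le-\Lambda e^h/2$. At most one life is not ruined, and it ends with $\Psi\le7\cdot2^k\Lambda$. Hence
$$2\sum_{h=1}^L\mathbb E\sum_{t\in\mathcal L_h}\mathbb E_t^j\Big[G_t-\frac{G_t^2}\Lambda\Big]\le\frac\Lambda a\Big(14\cdot2^k-\sum_{h=1}^L\pi_he^h\Big).\tag{7}$$

*The challenger's regret.* On each task in $\mathcal L_h$, the conditional probability that $j$ wakes and the task is kept is exactly $ae^{-h}$. The mark has no effect until the task ends. The type-2 trial rounds of these kept tasks form a partial run of $\mathcal B_{\eta_j}$, which is created with probability at most $\pi_{h-1}$. By (T1),
$$\frac{ae^{-h}}3\,\mathbb E\sum_{t\in\mathcal L_h}\mathbb E_t^jr_t'\le\frac{\pi_{h-1}\kappa}{\eta_j}+ae^{-h}\,\mathbb E\sum_{t\in\mathcal L_h}\Big(\frac{I_t}{\eta_j}+\eta_jgm\Big).$$
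Since $3e\kappa/\eta_j\le\Lambda$, this gives
$$\mathbb E\sum_{t\in\mathcal L_h}\mathbb E_t^jr_t'\le\frac\Lambda a\pi_{h-1}e^{h-1}+3\,\mathbb E\sum_{t\in\mathcal L_h}\Big(\frac{I_t}{\eta_j}+\eta_jgm\Big).\tag{8}$$

*Combining.* Sum Lemma A.1 over all lives and insert (7) and (8). The terms with coefficient $\Lambda/a$ telescope to $\frac\Lambda a(14\cdot2^k+1-\pi_Le^L)$. Tasks after the retirement of $j$ contribute at most $2N\pi_L\le\frac\Lambda a\pi_Le^L$. The claim follows. ∎

*Proof of Theorem 2.1.* Fix $j\in\{0,\dots,L\}$ with $\kappa/\eta_j\le\Lambda/9$. For $k\ge j$, applying (T1) to the incumbent gives
$$\mathbb E\sum_{t\in\mathcal E_k}r_t\le\frac{3\kappa}{\eta_k}+3\cdot2^k\Lambda\,\Pr(\text{epoch }k\text{ begins})+\mathbb E\sum_{t\in\mathcal E_k}\frac{3I_t}{\eta_j}.\tag{9}$$

The total $\sum_tG_t$ is the sum of the final balances of all lives. There are at most $L^3$ lives, and each ends with balance at least $-(L+1)\Lambda$. Epoch $k\ge1$ begins only when a life of epoch $k-1$ ends with balance at least $3\cdot2^k\Lambda$. Therefore
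$$\mathbb E\sum_tG_t\ge\sum_{k\ge1}3\cdot2^k\Lambda\,\Pr(\text{epoch }k\text{ begins})-2L^4\Lambda.\tag{10}$$

Insert Lemma A.2, (9) and (10) into (5). We have $\sum_{k<j}2^k/a_{j-k}\le2^j\sum_{n\ge1}n(n+1)2^{-n}=8\cdot2^j$ and $\sum_{k\ge j}3\kappa/\eta_k\le\Lambda$. Using $2^j\Lambda=\eta_jgN$, we obtain
$$\bar R(u)\le\frac{3\bar I}{\eta_j}+131\eta_jgm+\frac{2L^4\Lambda}T.$$

Now let $\eta=\sqrt{3\bar I/(262gm)}+\eta_0+9\kappa/\Lambda$. If $\eta\le\eta_L$, choose $j$ with $\eta\le\eta_j\le2\eta$ to get
$$\bar R(u)\le\frac{3\bar I}\eta+262\eta gm+\frac{2L^4\Lambda}T .$$
If $\eta>\eta_L$, this bound holds trivially because $\eta gm\ge2m$. Its right side is at most
$$2\sqrt{786\,gm\bar I}+(262+2L^4)\frac\Lambda T+\frac{2358\,\kappa gm}\Lambda .$$
Substituting $\Lambda$ finishes the proof. ∎

### A.4 The original upper bounds

*Proof of Theorem 2.2.* As in [14], play $c_\theta(x_t)$, where $x_1$ is the common minimizer of the regularizers and each later $x_t$ is the mean of the earlier $\hat x_s$. Fix $\theta$ and put $\beta_t=B_\theta(c_\theta(\hat x_t)\|c_\theta(x_t))/D_\theta^2\in[0,1]$. By [14, Lem. A.1 and Claim A.1],
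$$D_\theta^2\sum_t\beta_t\le T\hat V_\theta^2+8SK^2(1+\log T).\tag{11}$$

Let $\alpha_t=1+\sum_{s\le t}\beta_s$ and $z_t=\sqrt{\alpha_{t-1}/t}\le1$. Use the step-size $z_tD_\theta/\sqrt{g(\theta)m}$. The resulting loss is
$$U_t(\theta)=D_\theta\sqrt{g(\theta)m}\;h_t(z_t)+f(\theta)m,\qquad h_t(z)=\beta_t/z+z .$$
With $h_0(z)=1/z+z$, the point $z_t$ minimizes $\sum_{s=0}^{t-1}h_s$. The be-the-leader inequality gives $\sum_{t=1}^Th_t(z_{t+1})\le2\sqrt{\alpha_T(T+1)}-2$. Moreover,
$$h_t(z_t)-h_t(z_{t+1})\le\sqrt T\big(\alpha_{t-1}^{-1/2}-\alpha_t^{-1/2}\big)+z_t-z_{t+1},$$
which sums to at most $\sqrt T+1$. Since $\alpha_T(T+1)\le T\sum_t\beta_t+3T$, we get $\sum_th_t(z_t)\le2\sqrt{T\sum_t\beta_t}+5\sqrt T$. By AM–GM, for every $\eta>0$,
$$\sum_tU_t(\theta)\le\frac{D_\theta^2\sum_t\beta_t}\eta+\big(\eta g(\theta)+f(\theta)\big)mT+5M\sqrt T.\tag{12}$$

Single losses can be large, but their squares have a small sum. We have $U_t(\theta)\le2(M+Fm)\sqrt T$. Also $\alpha_t\le2\alpha_{t-1}$, so
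$$\sum_th_t(z_t)^2\le4T\sum_t\beta_t/\alpha_t+2T\le4T\log(T+1)+2T.\tag{13}$$

Draw $\theta_t$ by Prod [6], with probabilities $p_t(\theta)\propto\prod_{s<t}(1-\lambda U_s(\theta))$ and $\lambda=1/(4(M+Fm)\sqrt T)$. Because $\lambda U_t\le\frac12$, the Prod guarantee states that for every $\theta$,
$$\sum_t\langle p_t,U_t\rangle\le\sum_tU_t(\theta)+\frac{\log k}\lambda+\lambda\sum_tU_t(\theta)^2 .$$
The independence hypothesis gives $\mathbb EU_t(\theta_t)=\mathbb E\langle p_t,U_t\rangle$. Now apply (11)–(13). ∎

## B The part metric

Let $\mathcal S_y=(\mathcal K-y)\cap(y-\mathcal K)$, and let $\|\cdot\|_y$ be the norm with unit ball $\mathcal S_y$. Within its affine hull, $\mathcal K$ is the intersection of the sets $\{f\ge0\}$ for $f\in\mathcal F$. Therefore
$$\|v\|_y=\sup_{f\in\mathcal F}\frac{|f(y+v)-f(y)|}{f(y)},\qquad\|u-y\|_y\le e^{\delta(u,y)}-1.\tag{14}$$
The function $\phi(r)=r^2/(2+r)$ is convex and increasing on $r\ge0$, with $\phi(2r)\le4\phi(r)$. The triangle inequality for $\delta$ then gives
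$$\Delta(x,z)\le2\Delta(x,y)+2\Delta(y,z).\tag{15}$$

### B.1 Comparison with barriers

*Proof of Lemma 3.2.* The Dikin ellipsoid $\{x+v:v^\top\nabla^2\psi(x)v<1\}$ lies in $\mathcal K$ [21, Thm. 2.1.1]. Hence $v^\top\nabla^2\psi(x)v\ge\|v\|_x^2$. By (14), this is at least the second derivative of $-\log f$ along $v$, for any $f\in\mathcal F$. So $\psi+\log f$ is convex, and its Bregman divergence is nonnegative.

With $z=f(u)/f(y)$ and $r=|\log z|$, it follows that
$$B_\psi(u\|y)\ge z-1-\log z\ge e^{-r}-1+r\ge\phi(r).$$
The last step is $e^{-r}\ge\frac{2-r}{2+r}$. Take the supremum over $f$. ∎

### B.2 Construction of the priors

We use the Kiefer–Wolfowitz theorem [15]. It states that a compact set $\mathcal X$ spanning an $n$-dimensional space carries a distribution whose second-moment matrix $\Sigma$ satisfies $x^\top\Sigma^{-1}x\le n$ on $\mathcal X$. In particular, $\max_{x\in\mathcal X}\langle\theta,x\rangle^2\le n\,\theta^\top\Sigma\theta$ for all $\theta$.

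*Proof of Lemma 3.3.* Translate $y$ to $0$ and restrict to the span of $\mathcal K$, which can only decrease $d$. Write $\mathcal S=\mathcal S_y$ and $\|\cdot\|=\|\cdot\|_y$. We take $P_y=\frac12(\mu+\nu)$, where $\mu$ handles nearby points and $\nu$ handles distant ones.

To define $\mu$, apply Kiefer–Wolfowitz to $\{x^{\otimes k}:x\in\mathcal S\}$, whose span has dimension $\binom{d+k-1}k$, and symmetrize. This gives a symmetric distribution $\mu_k$ on $\mathcal S$ such that, for every $\theta$,
$$\int\langle\theta,x\rangle^{2k}d\mu_k\ge h^{2k}\Big/\binom{d+k-1}k,\qquad\text{where }h=\max_{x\in\mathcal S}\langle\theta,x\rangle .$$
Let $\mu=\sum_{k\ge1}2^{-k}\mu_k$.

To sample from $\nu$, draw $n\ge1$ with probability $2^{-n}$, and draw $X$ uniformly from $\mathcal K\cap e^n\mathcal S$. Return $X$ with probability $1/(1+e^n)$, and otherwise return $-e^{-n}X\in\mathcal S$. Then $\nu$ is supported on $\mathcal K$ and has mean zero.

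*Distant points.* Let $n=\max\{1,\lceil\delta(u,0)\rceil\}$. For all $f\in\mathcal F$ we have $f(u)\ge e^{-n}f(0)$, so $u\in(1-e^{-n})\mathcal K$. Also $\|u\|\le e^n-1$ by (14). Hence $u+e^{-n}\mathcal S\subset\mathcal K\cap e^n\mathcal S$. The uniform distribution $Q$ on $u+e^{-n}\mathcal S$ has mean $u$, and comparing volumes gives
$$\mathrm{KL}(Q\|P_y)\le\log\big(2\cdot2^n(1+e^n)e^{2nd}\big)\le5nd .$$
This proves the last claim of the lemma. It also proves the first claim when $\delta(u,0)>1/100$.

*Nearby points.* Suppose $h\le d$, and put $s=h^2/(16d)$. For $k\le d$ we have $\binom{d+k-1}k\le(2d)^k/k!$ and $(2k)!\le4^k(k!)^2$. The odd moments of $\mu$ vanish, so
$$\int e^{\langle\theta,x\rangle}d\mu\ge\sum_{k=0}^d\frac{s^k}{k!}\ge\Big(1+\frac sd\Big)^d\ge e^{s/2}.$$
Also $\int e^{\langle\theta,x\rangle}d\nu\ge1$ by Jensen's inequality. By AM–GM, $\Gamma(\theta)=\log\int e^{\langle\theta,x\rangle}dP_y$ is at least $h^2/(64d)$. Since $\Gamma$ is convex and $\Gamma(0)=0$, this extends to all $\theta$ as
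$$\Gamma(\theta)\ge\tfrac1{64}\min\{h^2/d,\ h\}.$$

If $\delta(u,0)\le1/100$, then $\|u\|\le1.01\,\delta(u,0)<1/64$ by (14). The function $\langle\theta,u\rangle-\Gamma(\theta)$ then tends to $-\infty$ as $h\to\infty$, and it is at most $16d\|u\|^2$. At its maximizer $\theta^*$ we have $\nabla\Gamma(\theta^*)=u$. So the distribution $dQ=e^{\langle\theta^*,x\rangle-\Gamma(\theta^*)}dP_y$ has mean $u$, and
$$\mathrm{KL}(Q\|P_y)=\langle\theta^*,u\rangle-\Gamma(\theta^*)\le16d\|u\|^2\le35d\,\Delta(u,0).\qquad∎$$

## C Bandit linear optimization

### C.1 Exploration schemes

*Proof of Lemma 3.1.* If $\eta g\ge2$, then (3) holds with $\hat\ell=0$ and any play. Otherwise we ensure $|\eta\hat\ell|\le1$, which implies
$$\frac1\eta\log\int e^{-\eta\hat\ell}dw\le\int(-\hat\ell+\eta\hat\ell^2)\,dw.\tag{16}$$

*General domains.* This scheme is standard [5, 9]. Work in the span of $\mathcal K$, and let $\mu_0$ be its Kiefer–Wolfowitz distribution. Since $\eta d\le\frac12$, we can play $X\sim(1-\eta d)w+\eta d\mu_0$. Put $\Sigma=\mathbb EXX^\top$ and $\hat\ell(x)=Yx^\top\Sigma^{-1}X$.

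Then $|\eta\hat\ell|\le1$ and $\mathbb E\hat\ell(x)=\langle\ell,x\rangle$. Moreover, $\mathbb E\int\hat\ell^2dw\le\int x^\top\Sigma^{-1}x\,dw\le2d$. Mixing in $\mu_0$ changes the expected loss by at most $2\eta d$. By (16), the left side of (3) is at most $4\eta d$.

*The ball.* We modify the sampling rule of [5]. Here $\eta\le\frac1{12}$ and $\|\ell\|_2\le1$. Let $\bar w$ be the mean of $w$, and put $p=1-(1-\eta)\|\bar w\|_2\ge\eta$.

With probability $1-p$, play $\bar w/\|\bar w\|_2$ and set $\xi=0$. Otherwise play $\zeta/\sqrt d$ for uniform $\zeta\in\{\pm1\}^d$, and set $\xi=\sqrt d\,Y\zeta/p$. This point is extreme, so the feedback is exact and $\xi=\langle\ell,\zeta\rangle\zeta/p$. Thus $\mathbb EX=(1-\eta)\bar w$ and $\mathbb E\xi=\ell$.

By Cauchy–Schwarz and $\mathbb E\langle v,\zeta\rangle^4\le3\|v\|_2^4$,
$$\mathbb E\langle\xi,x-\bar w\rangle^2\le\beta(x):=3\|x-\bar w\|_2^2/p .$$
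We have $\eta^2\beta\le12\eta\le1$ and $\int\beta\,dw\le3(1-\|\bar w\|_2^2)/p\le6$.

Define $\hat\ell(x)$ by clipping $\langle\xi,x-\bar w\rangle$ to $[-\frac1{2\eta},\frac1{2\eta}]$ and subtracting $\eta\beta(x)/2$. Then $|\eta\hat\ell|\le1$. Clipping moves a number $z$ by at most $\eta z^2/2$, so
$$-\eta\beta(x)\le\mathbb E\hat\ell(x)-\langle\ell,x-\bar w\rangle\le0,\qquad\mathbb E\hat\ell(x)^2\le\tfrac52\beta(x).$$
The first two terms of (3) therefore contribute at most $\eta$. By (16), the third contributes at most $\frac72\eta\int\beta\,dw\le21\eta$. ∎

### C.2 The hyperprior

Let $o$ be the centroid of $\mathcal K$ and $\sigma(x)=(1-\frac1N)x+\frac oN$. The map $\sigma$ changes each loss by at most $2/N$. It does not increase $\delta$, because $f\circ\sigma\in\mathcal F$ whenever $f\in\mathcal F$.

The classical Minkowski–Radon inequality states that $\mathcal K-o\subset d(o-\mathcal K)$, so $\mathcal K-o\subset d\mathcal S_o$. By the volume bound, $\sigma(\mathcal K)$ contains an $N^{-2}$-net $\mathcal N$ in $\|\cdot\|_o$ with $|\mathcal N|\le(3dN^2)^d$.

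Every $f\in\mathcal F$ is at least $f(o)/N$ on $\sigma(\mathcal K)$. By (14), each point of $\sigma(\mathcal K)$ is therefore within $1/N$ of its net point in the metric $\delta$. Their losses differ by at most $N^{-2}$, since $|\langle\ell,v\rangle|\le\|v\|_o$.

The hyperprior $\Pi$ spreads mass $\frac12$ uniformly over $\{P_y:y\in\mathcal N\}$. For each $s\ge1$, it spreads mass $2^{-s-1}$ uniformly over the distributions on $\mathcal N$ that have at most $s$ atoms and whose masses are multiples of $1/T$. There are at most $((T+1)|\mathcal N|)^s$ of these. Set
$$\kappa_0=1+5d+\log(2N)+d\log(3dN^2).$$
By the last claim of Lemma 3.3, the second condition of Lemma 2.1 holds for all comparators in $\sigma(\mathcal K)$.

### C.3 Regret bounds

*Proof of Theorem 3.1.* Let $v_t=\sigma(u_t)$, so that $\bar R(u)\le\bar R(v)+2/T$. Let $y^*$ minimize $\sum_t\Delta(v_t,y)$ over $\mathcal N$, and call the minimum $J$. For any $y\in\mathcal K^\circ$, rounding $\sigma(y)$ to the net and applying (15) gives $J\le2\sum_t\Delta(u_t,y)+2T\phi(1/N)$. Hence $J\le2TW^2(u)+1$.

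The center $y^*$ need not be predictable, so we replace it by a predictable sequence with few changes. Let $\mathcal D_b=[2^b,2^{b+1})\cap[T]$ for $0\le b\le\log_2T$, and let $\mathcal D_{-1}=\{1\}$. Let $y_b\in\mathcal N$ minimize $\sum_{t\in\mathcal D_{b-1}}\Delta(v_t,y)$, and put $J_b=\sum_{t\in\mathcal D_b}\Delta(v_t,y^*)$.

By (15) and the minimality of $y_b$, we have $|\mathcal D_{b-1}|\,\Delta(y^*,y_b)\le4J_{b-1}$. Since $|\mathcal D_b|\le2|\mathcal D_{b-1}|$, a second use of (15) gives
$$\sum_{b\ge0}\sum_{t\in\mathcal D_b}\Delta(v_t,y_b)\le\sum_{b\ge0}(2J_b+16J_{b-1})\le34J .$$

For $t\in\mathcal D_b$ with $b\ge0$, take $P_t=P_{y_b}$, and take $Q_t$ with mean $v_t$ from Lemma 3.3. These sequences are predictable. Lemma 2.1 applies with $\kappa=O(\kappa_0\log N)$ and $\bar I\le Cd(\mathbb EW^2(u)+1/T)$. Theorem 2.1 now gives the result. ∎

*Proof of Corollaries 3.1 and 3.2.* Fix $\psi$ and $\varepsilon$, neither of which the algorithm uses. The sequence $u_t=c_\varepsilon(\mathring x_t)$ is predictable and lies in $\mathcal K^\circ$, and $\bar R\le\bar R(u)+2\varepsilon m$. Its mean is $c_\varepsilon(\bar x)$, so the linear terms of the Bregman divergences to this point cancel. Lemma 3.2 gives
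$$W^2(u)\le\frac1T\sum_tB_\psi(u_t\|c_\varepsilon(\bar x))=V_{\psi,\varepsilon}^2 .$$
Theorem 3.1 with $g=4d$ proves Corollary 3.1.

On the ball, take $g=24$ and $\psi(x)=-\log(1-\|x\|_2^2)$. Since $\|\mathring x_t\|_2=1$, we have $V_{\psi,\varepsilon}^2=\log\big(1+\frac{1-\|\bar x\|_2^2}{2\varepsilon+\varepsilon^2}\big)$. Jensen's inequality gives Corollary 3.2. ∎

*Proof of Theorem 3.2.* Let $v_t$ be the net point of $\sigma(u_t)$, so that $\bar R(u)\le\bar R(v)+3/T$. Let every $P_t$ be the empirical distribution of $(v_t)$, and let $Q_t$ be the point mass at $v_t$. Then $\bar I$ is the entropy of that distribution, which is at most $H$. Lemma 2.1 applies with $\kappa=O(s\kappa_0)$. Now use Theorem 2.1 with $g=4d$. ∎

## D Lower bounds

The construction combines the product instances of [8, 9] with a favored arm, as in [17]. The case $n=2$, $p=\frac12$ recovers the known $\Omega(d\sqrt M)$ bound for a single task of $M$ rounds.

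**Lemma D.1.** Let $\mathcal K$ be as in Theorem 3.3, $p\in(0,\frac12]$ and $M\ge nk^2/p$. Draw $a_1,\dots,a_k$ independently, each equal to $1$ with probability $1-p$ and otherwise uniform on $\{2,\dots,n\}$. There are $M$ random losses, each almost surely minimized only at the vertex $a$, on which every learner has expected regret at least $ck\sqrt{npM}$.

*Proof.* Let $\gamma=c_0\sqrt{n/(pM)}$ for a small constant $c_0\le\frac14$, so that $\gamma\le\frac1{4k}$. Writing $x_b$ for the $b$-th block of $x$, define
$$\mu_a(x)=\gamma\sum_{b=1}^k\big(x_b(1)+2\cdot1_{a_b\ne1}\,x_b(a_b)\big)\in[0,\tfrac12].$$
The loss in round $i$ is $\xi_i-\xi_i(1-\xi_i)\mu_a(x)\in[0,1]$, where the $\xi_i$ are independent and uniform on $[0,1]$. It is linear on $\mathcal K$ because each block sums to one.

The variable $\xi-\mu\xi(1-\xi)$ has density $((1-\mu)^2+4\mu y)^{-1/2}$ at $y\in[0,1]$. For $\mu\in[0,\frac12]$, this density is uniformly bounded below and uniformly Lipschitz in $\mu$. Two such laws therefore satisfy $\mathrm{KL}\le\chi^2\le C_0(\mu-\mu')^2$ for an absolute constant $C_0$.

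Fix a block $b$ and condition on the other coordinates of $a$. For $j\ge2$, let $M_j$ be the expectation of $\sum_ix_{i,b}(j)$ when $a_b=1$, and let $\bar M$ be the average of the $M_j$. By the chain rule, the relative entropy between the transcripts under $a_b=1$ and $a_b=j$ is at most $4C_0\gamma^2M_j$. By Pinsker's inequality, the same expectation under $a_b=j$ is at most $M_j+M\sqrt{2C_0\gamma^2M_j}$.

Since $\mathbb E\xi(1-\xi)=\frac16$, the block's expected regret in a round is at least $\frac\gamma6(1-x_b(a_b))\ge0$. The events $a_b=1$ and $a_b\ne1$ therefore contribute at least
$$\frac\gamma6(1-p)(n-1)\bar M\qquad\text{and}\qquad\frac\gamma6\,p\Big(M-\bar M-M\sqrt{2C_0\gamma^2\bar M}\Big)$$
respectively. If $\bar M\ge pM/(2n)$, the first is at least $\gamma pM/48$. Otherwise the second is, provided $C_0c_0^2\le\frac14$. Summing over the blocks proves the lemma. ∎

*Proof of Theorem 3.3.* For the first part, apply Lemma D.1 with $n=2$, $p=\frac12$ and $M=mT$, and cut the sequence into $T$ tasks. All tasks have optimum $a$, and the expected total regret is at least $cd\sqrt{mT}$. Some realization attains this bound.

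For the second part, use an independent instance with $M=m$ on each task. Earlier tasks carry no information about the current one, so each task has expected regret at least $ck\sqrt{npm}=c\sqrt{dmkp}$. By concavity, $\mathbb EH$ is at most the entropy of $a$, which is at most $kp\log(en/p)$. ∎
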